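# Blackwell Prediction of Fixed Infinite Sequences with Few Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x_1,x_2,\ldots$ be a sequence of categories, arbitrary but fixed in advance. Blackwell's algorithm and its generalization by Lerche and Sarkar predict it, almost surely and in the limit, at least as well as the best constant guess. They may draw a new random number in every round. We determine how much randomness is needed. Suppose that the first $n$ predictions may use only $b(n)$ fair coin tosses, where $b$ is nondecreasing. In Sect. 1 we show that the almost sure guarantee is attainable if and only if $\sum 2^{-b(n)}/n<\infty$. This holds for any finite or countable number $k\ge2$ of categories.

In Sect. 2 we give an exact test for each sufficiently regular rate of convergence when $k$ is finite. For instance, $\frac12\log_2n+c\log_2\ln\ln n+O(1)$ tosses yield the optimal iterated logarithm rate, with its optimal constant, if $c>\frac12$. They yield no multiple of that rate if $c\le\frac12$. For $k=\infty$ the exact test is different (Sect. 3). In Sect. 4 the convergence result is extended to approachability in finite games against fixed sequences.

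## 1 Prediction with Few Coin Tosses

Let $2\le k\le\infty$, and let $x_1,x_2,\ldots$ be a fixed sequence of integers with $0\le x_n<k$. Write $p_n$ for the prediction of $x_n$, and put $e_n=1\{p_n=x_n\}$. Let $\bar e_n$ be the mean of $e_1,\ldots,e_n$, let $\bar x_n=(\bar x_{a,n})_a$ be the vector of relative frequencies of the categories, and let $\mu_n=(\bar x_n,\bar e_n)$. The target set and the regret are
$$S=\{(v,y)\mid v\text{ a probability vector},\ \max_av_a\le y\le1\},\qquad R_n=n\big(\max_a\bar x_{a,n}-\bar e_n\big).$$
For the Euclidean distance $d$ we have
$$d(\mu_n,S)\le R_n^+/n\le\sqrt2\,d(\mu_n,S).\tag{1}$$

Following Blackwell (1956), Lerche and Sarkar (1994) gave algorithms for $k=2$ and $k=3$ such that
$$d(\mu_n,S)\to0\quad\text{almost surely, for every sequence }x_1,x_2,\ldots\tag{2}$$
Lerche (2011) extended their construction to all finite $k$. Property (2) also goes back to Hannan (1957). Many algorithms with this property, and their rates, are treated by Cesa-Bianchi and Lugosi (2006).

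No deterministic algorithm satisfies (2), because a 0-1 sequence can contradict each of its predictions. To measure the randomness used, let $\omega=(\omega_1,\omega_2,\ldots)$ be independent fair coin tosses. A *budget* is a nondecreasing sequence $b(n)$ of nonnegative integers. An algorithm *has budget $b$* if $p_n$ is a function of $x_1,\ldots,x_{n-1}$ and $\omega_1,\ldots,\omega_{b(n)}$.

**Theorem 1** *Let $2\le k\le\infty$, and let $b$ be a budget.*

*a) There is an algorithm with budget $b$ which satisfies (2), provided that*
$$\sum_n\frac{2^{-b(n)}}{n}<\infty.\tag{3}$$

*b) If (3) fails, then for every algorithm with budget $b$ there is a 0-1 sequence on which $\liminf\bar e_n=0$ for every $\omega$. In particular, (2) fails.*

Thus $b(n)=\log_2\ln n+c\log_2\ln\ln n+O(1)$ tosses suffice exactly when $c>1$.

Savings of randomness are known for guarantees in expectation. Kalai and Vempala (2005) observe that one real-valued random perturbation can be reused in all rounds. Cosson and Massoulié (2024) study metrical task systems with few random bits by viewing an algorithm as a team of deterministic agents, and we take the same view. We know of no earlier necessary and sufficient condition on the budget for (2) or for its almost sure rates.

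We begin the proof with nonrandom probabilities $q_t$, obtained by the gradient method of Zinkevich (2003). Let $1_a$ be the unit vector of category $a$, and put $q_1=1_0$. Let $q_{t+1}$ be the Euclidean projection of $q_t+t^{-1/2}1_{x_t}$ onto $\{q\ge0,\ \sum_aq(a)\le1\}$. This projection subtracts a positive constant and takes positive parts, so each $q_t$ is a probability vector with finite support. For every $a$,
$$\|q_{t+1}-1_a\|^2\le\|q_t-1_a\|^2-2t^{-1/2}\big(1\{x_t=a\}-q_t(x_t)\big)+t^{-1}.$$
Multiply by $\sqrt t/2$ and sum by parts, using $\|q_t-1_a\|^2\le2$. This gives
$$R_n\le Z_n+2\sqrt n,\qquad\text{where }Z_n=\sum_{t\le n}\big(q_t(x_t)-e_t\big).\tag{4}$$

We call $Z_n$ the *deficit*. To keep it small, we regard the possible strings of tosses as members of a team. The algorithm computes the predictions of all members and follows the member with which $\omega$ begins.

In each round the members are sorted by deficit, and categories are dealt to them in the proportions $q_t$. Dealing in sorted order appears in the liar machine of Cooper and Ellis (2009). Part a) of the next lemma is essentially a weak form of the chairman assignment theorem of Tijdeman (1980). Part b) is for use in Sect. 2.

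**Lemma 1** *Let $q$ be a probability vector with finite support. For a list $a_1,\ldots,a_M$ of categories and weights $w_1\ge\cdots\ge w_M\ge0$, put*
$$g(a)=\sum_jw_j\big(q(a)-1\{a_j=a\}\big).$$

*a) There is a list such that $g(a)\le w_1$ for all $a$ and all such weights.*

*b) If $k<\infty$, there is a list such that $|g(a)|\le kw_1$ and $g(a)\ge-k^2w_1q(a)$ for all $a$ and all such weights.*

*Proof.* By summation by parts, it suffices to prove the bounds, with $w_1=1$, for $g_j(a)=jq(a)-\#\{i\le j\mid a_i=a\}$.

a) For $q(a)>0$, give the $l$th copy of $a$ the deadline $\lceil l/q(a)\rceil$, and list the copies in order of deadline. The number of copies with deadline at most $j$ is $\sum_a\lfloor jq(a)\rfloor\le j$. All of them are therefore among the first $j$ entries, and $g_j(a)<1$.

b) Fix $a^*$ with $q(a^*)\ge1/k$. Let $a_j$ be some $a\ne a^*$ with $g_{j-1}(a)+q(a)\ge1$ if there is one, and let $a_j=a^*$ otherwise. Then $g_j(a)\ge0$ for $a\ne a^*$. The sum of these numbers is $-g_j(a^*)$. It does not increase in the first case, and it is less than $k$ in the second. Hence $0\le g_j(a)\le k$ for $a\neq a^*$, and $0\ge g_j(a^*)\ge-k\ge-k^2q(a^*)$. ∎

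**Lemma 2** *A team of $M$ members plays at most $n$ rounds. In each round it is shown a probability vector $q$ with finite support and then predicts an outcome $x$. A member predicting $p$ adds $q(x)-1\{p=x\}$ to its deficit, which starts at $0$. It drops out once its deficit is at least a given level $h>0$. There is a deterministic rule under which, whatever the vectors and outcomes, the fraction of members dropping out is at most*
$$\frac{2n}{Mh}+2\exp\Big(-\frac{h^2}{8n}\Big).\tag{5}$$

*Proof.* We may assume $h^2\ge4n$, since otherwise (5) exceeds $1$. Let $\sigma_j$ be a simple symmetric random walk, and let $f_t(z)=E(z+\sigma_{n-t}-h/2)^+$. By convexity, for $|\xi|\le1$,
$$f_t(z+\xi)\le f_{t-1}(z)+\xi w_t(z),\qquad w_t(z)=\tfrac12\big(f_t(z+1)-f_t(z-1)\big).$$
The function $w_t$ is nondecreasing, with values in $[0,1]$.

In round $t$, order the remaining members by decreasing deficit and give them the list of Lemma 1a). Consider the sum of $f_t(\text{deficit})$ over all members, each term being frozen when its member drops out. This sum increases by at most $1$ per round. It starts at $Mf_0(0)$, and
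$$f_0(0)\le\int_{h/2}^\infty \exp\Big(-\frac{y^2}{2n}\Big)dy\le\frac{2n}h\exp\Big(-\frac{h^2}{8n}\Big).$$
All terms are nonnegative, and each frozen term is at least $h/2$. This gives (5). ∎

*Proof of Theorem 1a).* In the block of rounds $(2^j,2^{j+1}]$, apply Lemma 2 to the strings of length $b(2^j)$, with the vectors $q_t$ and a level $h_j$. Members that drop out predict $0$ for the rest of the block. Suppose that
$$\sum_j\frac{2^{j-b(2^j)}}{h_j}<\infty\qquad\text{and}\qquad h_j\ge4\sqrt{2^j\ln(j+2)}.\tag{6}$$
Then the bounds (5) are summable. By the Borel–Cantelli lemma, almost surely
$$Z_n\le O(1)+\sum_{j:\,2^j<n}h_j.\tag{7}$$
Condition (3) is equivalent to $\sum_j2^{-b(2^j)}<\infty$. Choose $\varepsilon_j\to0$ with $\sum_j2^{-b(2^j)}/\varepsilon_j<\infty$, and put $h_j=\varepsilon_j2^j+4\sqrt{2^j\ln(j+2)}$. The right side of (7) is then $o(n)$, and (2) follows from (1) and (4). ∎

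For the converse we attack the strings of tosses in turn.

**Lemma 3** *Let $b_i\ge0$ and $m_i\ge1$ be integers, with $b_i$ nondecreasing and $\sum m_i2^{-b_i}=\infty$. There are nonempty sets $U_i$ of at most $m_i$ strings of length $b_i$ such that every $\omega$ begins with a string in $U_i$ for infinitely many $i$.*

*Proof.* At step $i$, the set not yet covered is a union of cylinders of length $b_i$. Cover $m_i$ of them, or all of them if there are fewer. Since the series diverges, everything is covered after finitely many steps. Then start again. ∎

*Proof of Theorem 1b).* By condensation, $\sum_j2^{-b(mK^j)}=\infty$ for all integers $m\ge1$ and $K\ge2$. Using each ratio $K=2,3,\ldots$ for long enough, we obtain integers $n_i$ with $n_i/n_{i-1}\to\infty$ and $\sum2^{-b(n_i)}=\infty$. Lemma 3, with $b_i=b(n_i)$ and $m_i=1$, provides strings $u_i$.

For $n_{i-1}<t\le n_i$, put $x_t=1$ if the algorithm with tosses $u_i$ predicts $0$, and $x_t=0$ otherwise. Whenever $\omega$ begins with $u_i$, we have $\bar e_{n_i}\le n_{i-1}/n_i$. ∎

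It matters that the sequence does not depend on the tosses, as is also assumed by Lerche and Sarkar. An opponent who sees past predictions can always choose a category whose conditional probability of being predicted is at most $\frac12$. Each success then multiplies the probability of the observed record by at most $\frac12$, so there are at most $b(n)$ successes in $n$ rounds. See Hubáček, Naor and Ullman (2015) for lower bounds of this kind.

## 2 Rates of Convergence for Finitely Many Categories

Put $\Lambda(t)=\sqrt{\frac12t\ln\ln t}$. If $p_t$ is drawn from $q_t$ with fresh randomness in every round, then (4) and the law of the iterated logarithm give the familiar bound $\limsup R_n/\Lambda(n)\le1$.

No amount of randomness improves this constant. To see this, let the $x_t$ be fair coin tosses, and replace predictions outside $\{0,1\}$ by $0$, which can only help. The $e_t$ are then fair coin tosses too, and $R_n\ge n/2-\sum_{t\le n}e_t$. By the law of the iterated logarithm and Fubini's theorem, some fixed sequence has $\limsup R_n/\Lambda(n)\ge1$ almost surely.

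We now find the budgets needed for rates between $\Lambda(n)$ and $n$. Call a positive function $r$ *regular* if there is a constant $D\ge1$ such that, for large $t$,
$$\Lambda(t)/D\le r(t)\le t,\qquad r(t)/\sqrt t\ \text{ is nondecreasing},\qquad r(t)/t\ \text{ is nonincreasing}.$$
Put $\rho(n)=n/r(n)$ and $\beta(n)=\rho(n)2^{-b(n)}$. Call an increasing sequence of positive integers $n_i$ *sparse* if $r(n_{i+1})\ge2n_i$ for all $i$. The test is
$$\sum_i\beta(n_i)<\infty\quad\text{for every sparse sequence }(n_i).\tag{8}$$

**Theorem 2** *Let $2\le k<\infty$, let $b$ be a budget, and let $r$ be regular.*

*a) If (8) holds, there is an algorithm with budget $b$ such that, for every sequence,*
$$R_n\le\Lambda(n)+o(r(n))\quad\text{almost surely.}$$

*b) If (8) fails and $r(n)=o(n)$, then for every algorithm with budget $b$ there is a 0-1 sequence on which $\limsup R_n/r(n)=\infty$ for every $\omega$.*

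*c) If $\beta(n)$ lies between positive constant multiples of a nonincreasing sequence, then (8) is equivalent to*
$$\sum_{n\ \mathrm{large}}\frac{2^{-b(n)}}{r(n)\ln(2n/r(n))}<\infty.\tag{9}$$

By (1), when $r(n)=o(n)$, the almost sure rate $d(\mu_n,S)=O(r(n)/n)$ is attainable exactly when (8) holds. Here are two examples.

- Let $b(n)=\frac12\log_2n+c\log_2\ln\ln n+O(1)$. For $c>\frac12$ one can attain the optimal bound $\limsup R_n/\Lambda(n)\le1$. For $c\le\frac12$ every algorithm has a sequence on which this limit superior is infinite.
- Let $0<\alpha<\frac12$ and $b(n)=\alpha\log_2n+c\log_2\ln\ln n+O(1)$. Then $d(\mu_n,S)=O(n^{-\alpha})$ is attainable exactly when $c>1$.

The analysis of Sect. 1 does not reach this threshold. It charges a failure probability of order $\beta(n)$ each time $n$ doubles, whereas (9) allows this only once in about $\ln(2\rho(n))$ doublings.

The saving comes from the following idea. To give many members a large deficit, a sequence must keep choosing categories which the lagging members predict too rarely. Such a sequence is partly predictable. The other members can exploit this and gain a lead that protects them for many doublings.

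**Epochs.** Start from a large integer $N_0$ and define
$$J_i=1+\lfloor\tfrac12\log_2\rho(N_i)\rfloor,\qquad N_{i+1}=2^{J_i}N_i,\qquad\delta_i=\max_{N_i\le n<N_{i+1}}\beta(n).$$
Epoch $i$ consists of the rounds $N_i<t\le N_{i+1}$. Note that
$$\max\{2,\sqrt{\rho(N_i)}\}\le2^{J_i}\le2\sqrt{\rho(N_i)}.$$

Condition (8) is equivalent to $\sum\delta_i<\infty$. Indeed, $N_{i+6}\ge4\rho(N_i)^2N_i$, so $r(N_{i+6})\ge2N_i$. The maximizers defining the $\delta_i$ therefore split into seven sparse sequences. Conversely, $n\ge N_i$ and $r(n')\ge2n$ imply $n'\ge2N_i\rho(N_i)\ge N_{i+1}$ for $n'>n$. So a sparse sequence has at most one term in each $[N_i,N_{i+1})$.

*Proof of Theorem 2c).* On $[N_i,N_{i+1})$ we have $\rho(N_i)\le\rho(n)\le2^{J_i/2}\rho(N_i)$, so $\ln(2\rho(n))$ is of order $J_i$. The sum of $1/(n\ln(2\rho(n)))$ over this interval is thus bounded above and below by positive constants. The terms of (9) are $\beta(n)/(n\ln(2\rho(n)))$. By the assumption on $\beta$, their sum over the interval is at most a constant times $\delta_i$ and at least a positive constant times $\delta_{i+1}$. ∎

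Call epoch $i$ *short* if $\rho(N_i)\le N_i^{1/4}$, and *long* otherwise. Put $\gamma_i=1/N_i$ for a short epoch and $\gamma_i=(\ln\ln N_i)^{-2}$ for a long one. A long epoch has $N_{i+1}\ge N_i^{9/8}$, so $\sum\gamma_i<\infty$. In both cases
$$\big(N_i/r(N_i)^2\big)^2\le4D^4\gamma_i.\tag{10}$$
Put $\eta_i=\delta_i+\gamma_i$.

**Lemma 4** *Let $k<\infty$ and $0<\varepsilon<1$. There is a constant $C(\varepsilon)$, depending also on $k$ and $r$, with the following property. For all large $i$ there is a rule with budget $b$ for epoch $i$ such that, for every sequence, with probability at least $1-C(\varepsilon)\eta_i$,*
$$Z_t-Z_{N_i}\le\Lambda(t)+18D\varepsilon r(t)\qquad(N_i\le t\le N_{i+1}),\tag{11}$$
$$Z_{N_{i+1}}-Z_{N_i}\le18D\varepsilon r(N_{i+1}).\tag{12}$$

*Proof.* Write $N,N',J,\eta$ for $N_i,N_{i+1},J_i,\eta_i$. Constants $C$ depend only on $\varepsilon$, $k$ and $r$.

*Step 1. A potential.* We use a mixture of exponentials, in the manner of Robbins (1970). Let $\ell=\ln(J+1)$. For large $N$ we have $\rho(N)\le\sqrt N$, and hence $\ell\le\ln\ln N$.

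Let $t_m=\min\{(1+\varepsilon)^mN,N'\}$, where $m$ runs from $0$ until $t_m$ first equals $N'$. There are at most $CJ$ values of $m$. Put
$$h_m=(1+\varepsilon)\Lambda(t_m)+\varepsilon r(t_m),\qquad\lambda_m=2\ell/h_m,$$
$$\Phi_m(t,y)=\exp\{\lambda_m(y-h_m)+\lambda_m^2(t_m-t)/8\},\qquad\Phi=\sum_m\Phi_m.$$
For large $N$ we have $\lambda_m\le\lambda_0\le2\ell/(\varepsilon r(N))\le1$.

Given $t\in[N,N']$, choose $m$ with $t\le t_m\le(1+\varepsilon)t$. If $\Phi(t,y)<1$, then $y<h_m\le(1+\varepsilon)^2\Lambda(t)+2\varepsilon r(t)$. Therefore
$$\Phi(t,y)<1\quad\text{implies}\quad y\le\Lambda(t)+5D\varepsilon r(t).\tag{13}$$

Next, $\Phi_m(N,0)\le\exp\{-2\ell+\ell^2t_m/(2h_m^2)\}$. In a short epoch $t_m/h_m^2\le\varepsilon^{-2}N^{-1/2}$, so $\Phi(N,0)\le C/J$. In a long epoch we use $2h_m^2\ge(1+\varepsilon)t_m\ell$ and $J\ge\frac18\log_2N$ to get $\Phi(N,0)\le CJ^{-\varepsilon/2}\le C\gamma_i$. In either case
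$$\min\{1,J\eta\}\,\Phi(N,0)\le C\eta.\tag{14}$$

*Step 2. The rule.* Put $L=19D\,2^Jr(N)$. Divide the epoch into the $J$ blocks $(n,2n]$, where $n=N,2N,\ldots,N'/2$. In such a block the members are the strings of length $b(n)$. At the start of each block all members are in the *main group*, and a number $F$, the *fund*, is set to $\varepsilon r(N)$. Members that drop out of the main group spend the rest of the block in the *rear group*.

Let $Y_t(\omega)$ be the sum of $q_s(x_s)-e_s$ over those rounds $N<s\le t$ in which the member followed by $\omega$ was in the rear group. In each block, $Y_t$ depends on $\omega$ only through that member. Let $T(\omega)$ be the first $t\ge N$ with $\Phi(t,Y_t)\ge1$, or $\infty$ if there is none. A member of the rear group is *active* in round $t$ if $T\ge t$. Round $t$ has three parts.

(i) The active members are ordered by decreasing $Y_{t-1}$ and receive the list of Lemma 1b) for $q_t$. The other members of the rear group predict $0$. Define
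$$g_{t,m}(a)=\sum_{u\text{ active}}\Phi_m(t,Y_{t-1}(u))\big(q_t(a)-1\{p_t(u)=a\}\big),\qquad G_t=\frac1{k^2\lambda_0}\sum_m\lambda_mg_{t,m}.$$
For each $m$ the weights are nonincreasing along the list. The weights of the first member, summed over $m$, give $\Phi(t,Y_{t-1})\le\Phi(t-1,Y_{t-1})<1$. So Lemma 1b) yields
$$\sum_m|g_{t,m}(a)|\le k,\qquad|G_t(a)|\le\tfrac12,\qquad G_t(a)\ge-q_t(a).\tag{15}$$
Also $\sum_aG_t(a)=0$.

(ii) The main group follows Lemma 2, with $n$ rounds, level $\varepsilon r(n)$, and the vector
$$q_t'=q_t+(F/L)G_t.$$
By (15), this is a probability vector as long as $0<F<L$.

(iii) After $x_t$ is observed, $F$ is multiplied by $1+G_t(x_t)/L$. Thus the fund stays positive, and its increment is $q_t'(x_t)-q_t(x_t)$.

We continue through the first round $\tau$ which produces $F\ge L$, and put $\tau=N'$ if there is no such round. In any rounds after $\tau$, we apply Lemma 2 afresh to the strings of length $b(N)$, with the vectors $q_t$, at most $N'$ rounds, and level $2^Jr(N)$. Members dropping out in this last stage predict $0$.

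This rule has budget $b$. The quantities $G_t$, $F$ and $\tau$ are computed from the whole team, so they do not depend on $\omega$.

*Step 3. The rear group.* Fix the sequence. By (5) and (10), the probability of dropping out of the main group in any one block is at most $C\eta$. The probability of dropping out after $\tau$ is at most
$$2\beta(N)+2\exp\{-r(N)^2/(8N)\}\le C\eta.$$
Let $B$ be the event of dropping out of the main group in some block. Then $P(B)\le C\min\{1,J\eta\}$. We claim that
$$P(B\cap\{T\le\tau\})\le C\eta.\tag{16}$$

For $q\in[0,1]$, $\xi\in\{q,q-1\}$ and $0<\lambda\le1$, we have
$$e^{\lambda\xi}=e^{\lambda q}(1-q+qe^{-\lambda})+c\xi\le e^{\lambda^2/8}+c\xi,\qquad c=e^{\lambda q}(1-e^{-\lambda}).$$
The inequality is Hoeffding's (1963) bound for a centered Bernoulli variable, and $|c-\lambda|\le\lambda^2$. Apply this with $q=q_t(x_t)$ and $\lambda=\lambda_m$. The resulting coefficient $c_m$ is the same for all members. By (15),
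$$\sum_{u\text{ active}}\big[\Phi(t,Y_t(u))-\Phi(t-1,Y_{t-1}(u))\big]\le\sum_mc_mg_{t,m}(x_t)\le k^2\lambda_0G_t(x_t)+k\lambda_0^2.\tag{17}$$

The fund never exceeds $2L$, and $\ln(1+v)\ge v-v^2$ for $|v|\le\frac12$. Summing over the rounds $t\le\tau$ of any one block, and using $L^2\ge N'$, we get
$$\sum_tG_t(x_t)\le L\ln\frac{2L}{\varepsilon r(N)}+\frac{N'}L\le CJL.\tag{18}$$

In the main group $Y_t$ is constant, so $\Phi(t,Y_t)$ decreases. Every $\omega$ which follows an active member belongs to $B$. Each member in block $(n,2n]$ has probability $2^{-b(n)}\le2^{-b(N)}$. Applying (17) and (18) block by block therefore gives
$$P(B\cap\{T\le\tau\})\le E\big[1_B\Phi(T\wedge\tau,Y_{T\wedge\tau})\big]\le P(B)\Phi(N,0)+C2^{-b(N)}\big(J^2\lambda_0L+N'\lambda_0^2\big).$$
The first term is at most $C\eta$ by (14). For the second, $\lambda_0L\le C\ell2^J$ and $N'\lambda_0^2\le C\ell^22^J$. The expression in parentheses is thus at most $CJ^32^J\le C4^J\le C\rho(N)$, and the second term is at most $C\beta(N)\le C\eta$. This proves (16).

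Discard the event in (16). Outside $B$ we have $Y_t=0$, so (13) now gives
$$Y_t\le\Lambda(t)+5D\varepsilon r(t)\le6Dr(t)\qquad(N\le t\le\tau).\tag{19}$$

*Step 4. The total deficit.* The rounds up to time $t$ which a member spends in the main group of block $(n,2n]$ form an initial segment of that block. Its deficit there with respect to $q'$ is at most $\varepsilon r(n)+1$. By (iii), its deficit there with respect to $q$ is at most
$$\varepsilon r(n)+1+\varepsilon r(N)-F\le3\varepsilon r(n)-F,\tag{20}$$
where $F>0$ is the fund at the end of the segment. Since $r(2n)\ge\sqrt2\,r(n)$, summation over the blocks gives
$$Z_t-Z_N\le Y_t+12\varepsilon r(t)\qquad(N\le t\le\tau).\tag{21}$$
Together with (19), this proves (11) up to time $\tau$.

*Case 1. The fund reaches $L$.*

Discard the $\omega$ which drop out in the block containing $\tau$, or after $\tau$. They have probability at most $C\eta$. For the others, (20) holds in the last block with $F\ge L$. Since $r(\tau)\le2^Jr(N)$,
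$$Z_\tau-Z_N\le18Dr(\tau)-L\le-2^Jr(N).$$
The deficit accumulated after $\tau$ stays below $2^Jr(N)$. Hence $Z_t\le Z_N$ for $\tau\le t\le N'$, which gives (11) and (12).

*Case 2. The fund never reaches $L$.*

Here $\tau=N'$, and only (12) remains. Discard the $\omega$ which drop out in a block with $2n>\varepsilon^2N'$. There are at most $C$ such blocks, so the probability discarded is at most $C\eta$. For the others, either $Y_{N'}=0$, or $Y_{N'}=Y_s$ for some $s$ with $N\le s\le\varepsilon^2N'$. Such an $s$ has $r(s)\le\varepsilon r(N')$. By (19), $Y_{N'}\le6D\varepsilon r(N')$, and (21) gives (12). ∎

*Proof of Theorem 2a).* By (8), $\sum\eta_i<\infty$. Let $\varepsilon_i\to0$ so slowly that Lemma 4 applies with $\varepsilon_i$ for all large $i$, and $\sum C(\varepsilon_i)\eta_i<\infty$. Use these rules in the late epochs, and predict $0$ before. Almost surely (11) and (12) hold for all large $i$. For $t$ in epoch $i$, we then have
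$$Z_t\le O(1)+18D\sum_{l<i}\varepsilon_lr(N_{l+1})+\Lambda(t)+18D\varepsilon_ir(t).$$
Since $r(N_{l+1})\ge\sqrt2\,r(N_l)$, the right side is $\Lambda(t)+o(r(t))$. Now use (4) and $\sqrt t=o(r(t))$. ∎

For the converse we must attack many strings at once.

**Lemma 5** *Given $m$ deterministic algorithms and an integer $s\ge1$, there is a 0-1 word of length $(2m+1)s$ on which each algorithm has regret at least $s$ at some time.*

*Proof.* Call an algorithm a survivor until its regret reaches $s$. Write $1$ if no survivor predicts $1$, and write $0$ otherwise.

For each algorithm, let $V$ be the number of zeros minus its number of correct predictions, frozen when it ceases to be a survivor. Then $V\le s$. Writing $1$ changes no $V$. Writing $0$ decreases no $V$ and increases at least one. So the word has at most $ms$ zeros, and at least $(m+1)s$ ones.

A survivor at the end would have $V\ge0$, and hence at most $ms$ correct predictions. Its regret would be at least $s$, a contradiction. ∎

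*Proof of Theorem 2b).* Take a sparse sequence with $\sum\beta(n_i)=\infty$. Since $\rho(n)\to\infty$, we can choose $c_i\to\infty$ with $c_i=o(\rho(n_i))$ and $\sum\beta(n_i)/c_i=\infty$. Put
$$m_i=\lfloor\rho(n_i)/(5c_i)\rfloor,\qquad s_i=\lceil c_ir(n_i)\rceil.$$
Then $\sum m_i2^{-b(n_i)}=\infty$ and $(2m_i+1)s_i\sim\frac25n_i$. After deleting finitely many terms, we have $m_i\ge1$ and $(2m_i+1)s_i\le n_i-n_{i-1}$.

Take the sets $U_i$ of Lemma 3, with $b_i=b(n_i)$. Once $x_1,\ldots,x_{n_{i-1}}$ are chosen, each string in $U_i$ defines a deterministic algorithm for the rounds $(n_{i-1},n_i]$. Fill these rounds with the word of Lemma 5 for $s=s_i$, followed by zeros.

The earlier rounds lower the regret by at most $n_{i-1}\le r(n_i)/2$. So if $\omega$ begins with a string in $U_i$, then $R_t\ge(c_i-\frac12)r(t)$ for some $t\in(n_{i-1},n_i]$. For every $\omega$ this happens infinitely often. ∎

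## 3 Infinitely Many Categories

Theorem 1 does not distinguish finite from infinite $k$, but the test for rates does. With infinitely many categories, a sequence can defeat some members while remaining nearly unpredictable to the rest. The logarithm in (9) then disappears.

**Theorem 3** *Let $k=\infty$, let $b$ be a budget, and let $r(n)=o(n)$ be regular. There is an algorithm with budget $b$ for which $R_n^+=O(r(n))$ almost surely, for every sequence, if and only if*
$$\sum_n\frac{2^{-b(n)}}{r(n)}<\infty.\tag{22}$$
*If (22) fails, every algorithm with budget $b$ has a sequence on which $\limsup R_n/r(n)=\infty$ almost surely.*

For $r=\Lambda$, the budget $\frac12\log_2n+\log_2\ln n+c\log_2\ln\ln n+O(1)$ suffices exactly when $c>\frac12$. Compared with the first example of Sect. 2, this is $\log_2\ln n$ additional tosses.

*Proof.* For each integer $K\ge2$, condensation shows that (22) is equivalent to $\sum_j\beta(K^j)<\infty$. If (22) holds, use the algorithm of Sect. 1 with
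$$h_j=r(2^j)+4\sqrt{2^j\ln(j+2)}=O(r(2^j)).$$
Then (6) holds, and (4) and (7) give $R_n^+=O(r(n))$.

Suppose that (22) fails. Put $n_0=0$ and $n_i=256^i$ for $i\ge1$. Choose nondecreasing $c_i\to\infty$ with $c_i=o(\rho(n_i))$ and $\sum\beta(n_i)/c_i=\infty$. Put
$$m_i=\lceil\rho(n_i)/c_i\rceil,\qquad s_i=n_i/m_i\sim c_ir(n_i).$$
Regularity gives $\liminf s_i/s_{i-1}\ge16$, so $\sum_{l<i}s_l\le(\frac1{15}+o(1))s_i$. Take the sets $U_i$ of Lemma 3, with $b_i=b(n_i)$.

We draw the sequence at random, independently of $\omega$. For $n_{i-1}<t\le n_i$, let $x_t$ be uniform on those categories among $0,\ldots,2m_i-1$ which are not predicted with any string in $U_i$. There are at least $m_i$ of them.

Fix $\omega$. In each of these rounds, the conditional probability of a correct prediction is at most $1/m_i$. We use the conditional Borel–Cantelli lemma (Dubins and Freedman 1965): almost surely, the number of successes is finite if the sum of their conditional probabilities is finite, and is asymptotic to that sum otherwise. So, almost surely, the number of correct predictions up to time $n_{i-1}$ is at most $(\frac1{15}+o(1))s_i$.

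If $\omega$ begins with a string in $U_i$, no prediction in $(n_{i-1},n_i]$ is correct. Some category occurs there at least $(n_i-n_{i-1})/(2m_i)\ge s_i/3$ times. Hence $R_{n_i}\ge s_i/4$ infinitely often, almost surely. This holds for each $\omega$, and Fubini's theorem provides the required fixed sequence. ∎

## 4 Connection with Approachability

Consider a game with finitely many rows $a$, finitely many columns $x$, and payoffs $v(a,x)$ in a Euclidean space. Write $v(q,x)=\sum_aq(a)v(a,x)$. A nonempty closed set $S$ satisfies the condition of Blackwell (1956) if, for every $z\notin S$, there are a nearest point $y\in S$ and a probability vector $q$ such that
$$\langle z-y,\ v(q,x)-y\rangle\le0\quad\text{for all }x.\tag{23}$$
Budgets for strategies of the row player are defined as in Sect. 1.

**Theorem 4** *Suppose that $S$ satisfies Blackwell's condition and that the budget $b$ satisfies (3). Then the row player has a strategy with budget $b$ such that, for every fixed sequence of columns, the distance from the average payoff to $S$ tends to $0$ almost surely.*

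*Proof.* Let $z_n=\frac1n\sum_{t\le n}v(q_t,x_t)$, where $q_{n+1}$ is chosen by (23) at $z_n$, and arbitrarily if $n=0$ or $z_n\in S$. As in Blackwell's proof, expanding the square shows that $n^2d(z_n,S)^2$ increases by at most a constant per round. So $d(z_n,S)\to0$. It remains to choose rows $p_t$ such that the vector deficit $\sum_{t\le n}(v(q_t,x_t)-v(p_t,x_t))$ is $o(n)$.

Consider $M$ members playing $n$ rounds. Member $u$ drops out when its vector deficit $y_u$ has norm at least $h$. Put $f(y)=(n+|y|^2)^{1/2}$. Its gradient has norm at most $1$, and its Hessian has norm at most $n^{-1/2}$.

In place of Lemma 1 we use the vertex argument familiar from the Shapley–Folkman lemma. Let $K$ be the number of columns, and suppose that $M'$ members remain in round $t$. The families $(\theta_u)$ of probability vectors with
$$\sum_u\langle\nabla f(y_u),\ v(q_t,x)-v(\theta_u,x)\rangle=0\quad\text{for all }x$$
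form a polytope, which contains the family $\theta_u=q_t$. A vertex has at most $M'+K$ positive entries, so all but at most $K$ of its vectors $\theta_u$ are point masses. Let those members play the corresponding rows, and let the others play any row.

By Taylor's formula, the sum of the $f(y_u)$, frozen as in Lemma 2, increases by at most $C(1+M/\sqrt n)$ per round. Here $C$ depends only on the game. The sum starts at $M\sqrt n$, so the fraction dropping out is at most
$$\frac{Cn}{Mh}+\frac{(C+1)\sqrt n}h.$$
Use this rule in the blocks of Sect. 1, with $h_j=\varepsilon_j2^j+2^{2j/3}$ and the $\varepsilon_j$ chosen there. The probabilities of dropping out are summable, and $h_j=o(2^j)$. Hence the vector deficit is almost surely $o(n)$. ∎

Prediction with two categories is a game satisfying (23), as Lerche and Sarkar (1994) explain. By Theorem 1b), condition (3) is therefore also necessary for the conclusion of Theorem 4 to hold for all such games and sets.
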